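# Tight Iteration Bounds for Graph Biconnectivity in Distance Weisfeiler-Lehman Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Luo, Wang and He (2023) proved that color refinement with resistance distance (RD-WL) or shortest path distance (SPD-WL) captures the biconnectivity structure of a graph. Their theorems concern the stable coloring, which can take $\Omega(n)$ iterations to reach. We replace stability by an optimal number of iterations. Two iterations of RD-WL identify all cut vertices and cut edges, and three iterations of SPD-WL identify all cut edges. Neither number can be lowered. The block cut trees need exactly $\log_4 n\pm O(1)$ iterations. The results on cut vertices and block cut trees hold for every cut-additive metric. This carries the theory to higher connectivity: with $j$ marked nodes, two iterations of RD-WL detect separators of size $j+1$.

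## 1 Introduction

The expressive power of graph neural networks (GNNs) is usually measured by the Weisfeiler-Lehman (WL) hierarchy. Zhang et al. (2023a) proposed a more concrete benchmark: recognizing cut vertices, cut edges and block cut trees. Many architectures fail it. Their Generalized Distance WL test (GD-WL), which models a Graph Transformer with distance encoding, passes it. SPD-WL solves the edge-biconnectivity problems, and RD-WL solves the vertex-biconnectivity problems (their Theorems 4.1 and 4.2). Black et al. (2024) later showed that RD-WL also determines the block cut-edge tree.

All these guarantees use the *stable* coloring. One iteration corresponds to one Transformer layer, and stabilization can take linearly many iterations (Proposition 3.4). The guarantees therefore do not cover shallow networks. So we ask: *how many iterations does biconnectivity require?*

We answer this exactly for cut vertices and cut edges, and up to an additive constant for block cut trees. The first ingredient is that the **eccentricity** of a node, a single number available after one iteration, exposes how the cuts of a graph are nested. The second is an extremal lemma on rooted forests, by which each further iteration quadruples the size of the smallest unresolved pair. Table 1 summarizes the bounds.

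**Table 1.** Number of iterations on graphs with at most $n$ nodes, where $\lambda=\lfloor\log_4 n\rfloor$.

| Test | Problem | Previous guarantee | Sufficient | Necessary |
|---|---|---|---|---|
| RD-WL | Cut vertex | $O(n)$ | **2** | **2** |
| RD-WL | Cut edge | $O(n)$ | **2** | **2** |
| RD-WL | BCVTree, BCETree | $O(n)$ | $\lambda+2$ | $\lambda-1$ |
| SPD-WL | Cut edge | $O(n)$ | **3** | **3** |
| SPD-WL | BCETree | $O(n)$ | $\lambda+4$ | $\lambda-1$ |

We also enlarge the scope of both theorems. Marked RD-WL handles vertex connectivity of every order in two iterations. Stable SPD-WL, which is known to fail on cut vertices, misses at most one of them in a connected graph.

## 2 Preliminary

**Notations.** Graphs $G=(V,E)$ are finite, simple and undirected. Multisets are written $\{\!\{\cdot\}\!\}$, and $+$ denotes their union with multiplicities. We write $\operatorname{dis}$ for shortest path distance and $R$ for effective resistance with unit resistors. Every distance is a metric on each component and is infinite between components.

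**Biconnectivity.** A *cut vertex* or *cut edge* is one whose deletion increases the number of components. A *block* is a maximal connected subgraph with no cut vertex of its own. $\operatorname{BCVTree}(G)$ is the incidence graph of blocks and cut vertices. $\operatorname{BCETree}(G)$ is obtained from $G$ by contracting all edges other than cut edges. Both are forests in general.

**Definition 2.1.** A distance $d$ on $G$ is *cut-additive* if, for nodes $x,v,y$ of one component, $d(x,y)=d(x,v)+d(v,y)$ holds exactly when every path from $x$ to $y$ contains $v$.

Chebotarev (2011a,b) studied these metrics under the name *graph-geodetic*. They include $R$ and the logarithmic forest distances, but not $\operatorname{dis}$ in general. We also use two standard facts. An edge $uv$ has $R(u,v)\le1$, with equality exactly when it is a cut edge. On a tree, $R=\operatorname{dis}$.

**GD-WL.** Given a distance $d$, start from a constant coloring $\chi^0$ and set
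$$\chi^{t+1}(v)=\{\!\{(d(v,u),\chi^t(u)):u\in V\}\!\},\qquad \chi^t(G)=\{\!\{\chi^t(v):v\in V\}\!\}.$$
The choices $d=\operatorname{dis}$ and $d=R$ give SPD-WL and RD-WL.

**Problem setup.** We say that some data *determine* a quantity if the quantity is a function of the data, with the same function for all graphs. For instance, $\chi^{t+1}(v)$ determines $\chi^t(v)$ through its entry at distance zero.

We say that $t$ iterations *identify cut vertices* if $\chi^t(v)$ determines whether $v$ is one. They *identify cut edges* if, for an edge $uv$, the multiset $\{\!\{\chi^t(u),\chi^t(v)\}\!\}$ determines whether it is one. Trees are always determined up to isomorphism. These are the problems of Zhang et al. (2023a), with the number of iterations made explicit.

## 3 The Iteration Complexity of Biconnectivity

**RD-WL for vertex- and edge-biconnectivity.** Our main result is the following.

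**Theorem 3.1.** *For RD-WL on graphs with at most $n$ nodes, the following holds.*

1. *Two iterations identify cut vertices and cut edges. Moreover, $\chi^2(G)$ determines whether $G$ is vertex-biconnected and whether it is edge-biconnected.*
2. *For $t=\lfloor\log_4n\rfloor+2$, the representation $\chi^t(G)$ determines $\operatorname{BCVTree}(G)$ and $\operatorname{BCETree}(G)$.*

*The claims on cut vertices and on both trees hold for every cut-additive distance, with decoding functions that do not depend on the distance.*

The proof is in Appendix B.3. Let $e(v)$ be the largest finite distance from $v$. The criterion for cut vertices is
$$v\text{ is a cut vertex}\iff e(x)=e(v)+d(v,x)\text{ for some }x\ne v.\tag{1}$$
Cut-additivity is a condition on triples, which GD-WL cannot inspect. Criterion (1) absorbs the third node into the eccentricities and leaves a condition on pairs.

**SPD-WL for edge-biconnectivity.** Criterion (1) fails for shortest path distance. One more iteration supplies a counting test that recognizes the sides of cut edges (Appendix B.4).

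**Theorem 3.2.** *For SPD-WL on graphs with at most $n$ nodes, the following holds.*

1. *Three iterations identify cut edges, and $\chi^3(G)$ determines whether $G$ is edge-biconnected.*
2. *For $t=\lfloor\log_4n\rfloor+4$, the representation $\chi^t(G)$ determines $\operatorname{BCETree}(G)$.*

**Counterexamples.** The constants two and three are optimal, and so is the base of the logarithm (Appendix B.5).

**Theorem 3.3.**

1. *One iteration of RD-WL identifies neither cut vertices nor cut edges.*
2. *Two iterations of SPD-WL do not identify cut edges.*
3. *For every $k\ge1$ there are two trees on $6\cdot4^k-1$ nodes with non-isomorphic BCVTrees, non-isomorphic BCETrees, and equal representations $\chi^k$. This holds for SPD, for RD, and for both distances used together.*

For $n\ge64$, taking $k=\lfloor\log_4n\rfloor-2$ gives the lower bounds for the trees in Table 1. The next result shows that the upper bounds do not come from fast convergence (Appendix B.6).

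**Proposition 3.4.** *There are connected $n$-node graphs on which RD-WL needs $n/9-O(1)$ iterations to stabilize.*

**Practical implementation.** Criterion (1) asks whether $e(v)=\max_{x\neq v}(e(x)-R(v,x))$. It therefore needs only two maximum aggregations. The attention layer of Graphormer-GD (Zhang et al., 2023a) approximates each as its softmax scores are scaled up. In the first layer, one head averages $R(v,x)$ with scores proportional to $R(v,x)$. In the second, two heads average $e(x)$ and $R(v,x)$ with scores proportional to their difference and a large negative bias at distance zero.

There are finitely many connected graphs with between $2$ and $n$ nodes, so some finite scaling and threshold classify all their nodes correctly. The weights depend on $n$, but the depth, width and number of heads do not.

## 4 Extending the Scope of RD-WL and SPD-WL

**Higher connectivity.** Zhang et al. (2023a) suggest higher-order connectivity as a further benchmark. Let $G$ be connected and let $M=(m_1,\dots,m_j)$ be a tuple of $j\ge1$ distinct nodes. Let $\chi_M^t$ denote RD-WL started from the distance encoding
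$$\chi^0_M(x)=(R(x,m_1),\dots,R(x,m_j)).$$
All resistances here are those of $G$.

**Theorem 4.1.** *For $v\notin M$, the color $\chi_M^2(v)$ determines whether $v$ is a cut vertex of $G-M$. For $t=\lfloor\log_4n\rfloor+2$, the representation $\chi_M^t(G)$ determines both block cut trees of $G-M$. In particular, the multiset of the representations $\chi_M^2(G)$ over all $M$ determines whether $G$ is $(j+2)$-connected.*

The proof is in Appendix B.7. For $j=1$, all separation pairs of a biconnected graph are found with $O(n^3)$ aggregation terms. This is the same order as computing $R$ by matrix inversion.

**SPD-WL and cut vertices.** Zhang et al. (2023a) exhibit a cut vertex that SPD-WL cannot identify. A connected graph never contains two such vertices (Appendix B.8).

**Proposition 4.2.** *Let $G$ be connected. With at most one exception, every cut vertex $v$ of $G$ has the following property: a node of any graph that has the SPD-WL color of $v$ at every iteration is a cut vertex.*

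## 5 Conclusion

The biconnectivity problems fall into two groups. Cut vertices and cut edges take a constant number of iterations, and block cut trees take $\log_4n\pm O(1)$. As in the earlier theorems, distances are compared exactly. We have not determined the additive constant, nor whether fewer iterations suffice for the graph-level question of whether $G$ is biconnected. We also leave open whether RD-WL without marks determines triconnectivity.

# Appendix

## A Discussion of Prior Work

**Distance-based refinement.** The closest results are the stable-coloring theorems of Zhang et al. (2023a) and Black et al. (2024). Other work compares GD-WL with subgraph and spectral architectures (Zhang et al., 2023b, 2024), or shows limits of RD-WL on weighted graphs (Flora et al., 2026). Bennett et al. (2025) test for cut vertices with resistance queries, in a model where node identities are available.

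**Iteration numbers.** Kiefer and Neuen (2019) proved that the stable coloring of $k$-dimensional folklore WL ($k$-FWL) detects separators of size $k\ge2$. Levet et al. (2023) give an $O(\log n)$-round version in dimension $k+2$. Given the resistance matrix, Theorem 4.1 uses two iterations, each with the $O(n^{k+1})$ cost of a $k$-FWL iteration.

Trees are definable with three variables and logarithmic quantifier depth in counting logic (see Pikhurko and Verbitsky, 2010). Slater (1982) found non-isomorphic trees with equal distance degree sequences, which is the one-iteration case of the phenomenon in Theorem 3.3(3).

**Borrowed ideas.** Zhang et al. (2023a) and Black et al. (2024) use farthest nodes within a stable color class. The rooting in Appendix B.3 adapts the classical fact that the center of a graph lies in one block (Harary and Norman, 1953). The logarithmic metric in Appendix B.7 is an instance of the construction of Chebotarev (2011b). Encoding marked nodes by distances follows Li et al. (2020).

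## B Proof of Theorems

### B.1 Properties of eccentricity

For nodes in a common component, define
$$D(v)=\{x:e(x)=e(v)+d(v,x)\},\qquad m(x,y)=\tfrac12\big(e(x)+e(y)-d(x,y)\big).$$
Sets defined through $m(x,\cdot)$ are always taken inside the component of $x$. The color $\chi^1(v)$ determines $e(v)$ and whether $G$ is connected. Hence $\chi^2(v)$ determines the multiset of pairs $(d(v,x),e(x))$.

For $x\in D(v)$ and any $y$ in the same component,
$$2\big(m(x,y)-e(v)\big)=\big[d(x,v)+d(v,y)-d(x,y)\big]-\big[e(v)+d(v,y)-e(y)\big].\tag{2}$$
Both brackets are nonnegative by the triangle inequality. The second vanishes exactly when $y\in D(v)$.

In the next three lemmas, $G$ is connected and has at least two nodes.

**Lemma B.1.** *Let $d$ be cut-additive. Then $V\setminus D(v)$ is empty or is one component of $G-v$. Moreover, $v$ is a cut vertex if and only if $D(v)\ne\{v\}$.*

*Proof.* We claim that $x\in D(v)$ if and only if $d(x,z)=d(x,v)+d(v,z)$ for some node $z$ farthest from $v$. Given such a $z$, we have $e(x)\ge d(x,v)+e(v)$, and the reverse inequality always holds. Conversely, let $x\in D(v)$ and take $z$ farthest from $x$. Then
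$$e(x)=d(x,z)\le d(x,v)+d(v,z)\le d(x,v)+e(v)=e(x),$$
so equality holds throughout. This proves the claim.

By cut-additivity, a node $x\ne v$ thus lies in $D(v)$ exactly when some node farthest from $v$ lies in a component of $G-v$ other than that of $x$. If all farthest nodes lie in one component, then $V\setminus D(v)$ is that component. Otherwise $v$ is a cut vertex and $D(v)=V$. Both assertions follow. ∎

**Lemma B.2.** *Let $d$ be cut-additive and let $x\in D(v)$. Then $\{y:m(x,y)\ge e(v)\}=D(v)$. If $x\ne v$, then $\{y:m(x,y)>e(v)\}$ is the component of $G-v$ containing $x$.*

*Proof.* The first bracket in (2) is positive exactly when $x\neq v$ and $y$ lies in the component of $G-v$ containing $x$. By Lemma B.1, this component is contained in $D(v)$. So the two brackets are never both positive, and (2) gives both statements. ∎

**Lemma B.3.** *Let $d$ be $\operatorname{dis}$ or $R$. The ends of any cut edge can be named $u,v$ so that $e(u)\le e(v)$ and $D(v)$ is the side of the edge containing $v$.*

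*Proof.* Let $S_u,S_v$ be the two sides, and put $\delta_w=\max_{x\in S_w}d(w,x)$ for $w\in\{u,v\}$. Name the ends so that $\delta_v\le\delta_u$. For $x\in S_v$ and $y\in S_u$ we have $d(x,y)=d(x,v)+1+d(u,y)$. Therefore
$$e(v)=\delta_u+1\ge\max(\delta_u,\delta_v+1)=e(u).$$
If $x\in S_v$, then $e(x)\ge d(x,v)+1+\delta_u$, so $x\in D(v)$. If $y\in S_u$, then $e(y)\le e(u)+d(u,y)<e(v)+d(v,y)$, so $y\notin D(v)$. ∎

### B.2 Reconstructing a forest in $\log_4n$ iterations

For a rooted forest $F$, let $|F|$ be its number of leaves, that is, of vertices without children. We define multisets $\varphi_k(F)$ with one element per leaf.

The multiset $\varphi_0(F)$ consists of $|F|$ copies of a fixed symbol. For a leaf $x$, let $T_0\supset T_1\supset\dots\supset T_\ell$ be the subtrees rooted at the vertices on the path from its root to $x$. Set
$$c_{k+1}(x)=(\varphi_k(T_0),\dots,\varphi_k(T_\ell)),\qquad \varphi_{k+1}(F)=\{\!\{c_{k+1}(x):x\text{ a leaf of }F\}\!\}.$$
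Each $\varphi_k$ is additive over the trees of a forest.

For a tree $T$ with more than one vertex, let $T^\circ$ be the forest obtained by deleting its root. Deleting the first entry of every tuple turns $\varphi_{k+1}(T)$ into $\varphi_{k+1}(T^\circ)$. Also $\varphi_0(T)=\varphi_0(T^\circ)$. So $\varphi_k(T)$ determines $\varphi_k(T^\circ)$ for every $k\ge0$.

**Lemma B.4.** *If $F$ and $F'$ are non-isomorphic rooted forests with $\varphi_k(F)=\varphi_k(F')$, then $|F|\ge4^k$.*

*Proof.* For $k=0$, the forests have equally many leaves and are not both empty, so $|F|\ge1$.

Assume the lemma for $k$, and suppose it fails for $k+1$. Take a counterexample $F,F'$ with the fewest vertices in total. It has three properties.

- *No tree of $F$ is isomorphic to a tree of $F'$.* Otherwise we could delete both. In particular there are no one-vertex trees, because these are counted by the tuples of length one.
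- *All trees of $F$ and $F'$ have the same value of $\varphi_k$.* This value is the first entry of each tuple from the tree. So the subforests of $F$ and $F'$ with a given value have equal $\varphi_{k+1}$. One such pair of subforests is non-isomorphic, and by minimality it is the pair $F,F'$.
- *Deleting all roots makes the forests isomorphic.* The deletion preserves the number of leaves and the equality of $\varphi_{k+1}$, and it reduces the number of vertices.

By the second property, all trees have the same number $s$ of leaves. Both forests therefore have the same number $L$ of trees, say $T_1,\dots,T_L$ and $T'_1,\dots,T'_L$.

An isomorphism from the third property distributes the trees of $T_1^\circ$ among the $L$ forests $(T'_j)^\circ$. For some $j$, the forests $T_1^\circ$ and $(T'_j)^\circ$ thus share a collection of whole trees with at least $s/L$ leaves.

These two forests are non-isomorphic by the first property and have equal $\varphi_k$ by the second. Both facts persist when the shared trees are removed. The induction hypothesis gives $s(1-1/L)\ge4^k$. Hence $L\ge2$ and
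$$|F|=Ls\ge\frac{L^2}{L-1}\,4^k\ge4^{k+1},$$
a contradiction. ∎

Now suppose that each graph with its distance is assigned a rooted forest $F_G$ whose leaf set is $V$. For $x\in V$, let $C_0(x)\supseteq\dots\supseteq C_{\ell(x)}(x)=\{x\}$ be the leaf sets of the subtrees on the path from its root to $x$.

**Lemma B.5.** *Let $t_0\ge2$. Suppose that $\chi^{t_0}(x)$ determines $\ell(x)$, and that $(\chi^{t_0}(x),d(x,y),\chi^1(y))$ determines the set of indices $i$ with $y\in C_i(x)$. Then $\chi^{t_0+\lfloor\log_4n\rfloor}(G)$ determines $F_G$ for graphs with at most $n$ nodes.*

*Proof.* We show by induction on $k\ge1$ that $\chi^{t_0+k-1}(x)$ determines $c_k(x)$.

The tuple $c_1(x)$ records the sizes $|C_i(x)|$. These can be counted from $\chi^{t_0}(x)$, which determines the multiset of pairs $(d(x,y),\chi^1(y))$.

For the induction step, $\chi^{t_0+k}(x)$ determines $\{\!\{c_k(y):y\in C_i(x)\}\!\}$ for every $i$. Deleting the first $i$ entries of these tuples gives $\varphi_k$ of the $i$-th subtree above $x$. This yields $c_{k+1}(x)$.

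Finally take $k=\lfloor\log_4n\rfloor+1$. The graph representation determines $\varphi_k(F_G)$, and $|F_G|\le n<4^k$. Apply Lemma B.4. ∎

### B.3 Proof of Theorem 3.1

**Cut vertices.** Lemma B.1, applied to each component, gives criterion (1). The criterion is also correct for isolated nodes. Its right side is determined by $\chi^2(v)$. Connectivity is determined as well, so $\chi^2(G)$ determines vertex-biconnectivity.

**Cut edges.** Let $d=R$. Call $v$ *insulated* if $R(v,y)\ge1$ for all $y\notin D(v)$. This property is determined by $\chi^2(v)$. We claim that an edge is a cut edge if and only if its ends can be named $u,v$ so that $v$ is insulated and $e(u)\le e(v)$.

Lemma B.3 gives the forward direction. Conversely, $e(u)\le e(v)$ implies $u\notin D(v)$. So $R(u,v)\ge1$, and $uv$ is a cut edge.

Likewise, a connected graph has a cut edge if and only if some insulated node $v$ has $D(v)\ne V$. Indeed, by Lemma B.1 such a node has a neighbor outside $D(v)$. This completes item 1.

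**Block cut trees.** Let $d$ be cut-additive. Consider a component $K$ with at least two nodes. Let $I$ be the incidence graph between *all* nodes of $K$ and the blocks of $K$. It is a tree, and its branches at a node $v$ correspond to the components of $K-v$.

Choose $v_0\in K$ of minimum eccentricity. If $D(v_0)=K$, root $I$ at $v_0$. Otherwise, root it at the block adjacent to $v_0$ in the branch corresponding to $K\setminus D(v_0)$.

For every $v\in K$, the nodes in the subtree of $v$ are then exactly those of $D(v)$. For $v_0$ this holds by construction. For $v\ne v_0$, minimality gives $v_0\notin D(v)$. By Lemma B.1, $K\setminus D(v)$ corresponds to the branch containing $v_0$, and this branch contains the root.

Give each node in $I$ a new leaf child that represents it. An isolated node of $G$ becomes a root with one leaf child. Call the resulting forest $F_G$.

The forest $F_G$ determines both block cut trees. The parents of its leaves are the graph nodes, and its other internal vertices are the blocks. So it determines each $I$ together with its bipartition. Deleting the graph nodes of degree one from $I$ gives the BCVTree. Contracting all edges of $I$ at blocks with at least three nodes, and replacing each two-node block by an edge, gives the BCETree. An isolated node contributes a single vertex to each.

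It remains to check the hypotheses of Lemma B.5 with $t_0=2$. Let $v_1,\dots,v_r=x$ be the graph nodes on the path from the root to the leaf $x$. They are exactly the nodes $v$ with $e(x)=e(v)+d(v,x)$. Since $v_{i+1}\in D(v_i)$, their eccentricities satisfy $\eta_1<\dots<\eta_r$. Thus $\chi^2(x)$ determines this list.

By Lemma B.2, with $m=m(x,\cdot)$, the leaf sets along the path are
$$\{m\ge\eta_1\}\supseteq\{m>\eta_1\}\supseteq\{m\ge\eta_2\}\supseteq\dots\supseteq\{m\ge\eta_r\}\supseteq\{x\}.$$
They are preceded by $K$ exactly when the root is a block. This happens exactly when $\{m\ge\eta_1\}\ne K$, which $\chi^2(x)$ determines. Membership of $y$ in each set depends only on $\chi^2(x)$, $d(x,y)$ and $e(y)$. Lemma B.5 now gives item 2.

The arguments for cut vertices and for the trees used only cut-additivity. ∎

### B.4 Proof of Theorem 3.2

Let $d=\operatorname{dis}$. Call $v$ a *gate* if exactly one edge leaves $D(v)$ and this edge is incident with $v$. That edge is a cut edge. By Lemma B.3, every cut edge arises in this way.

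**Lemma B.6.** *A node $v$ is a gate if and only if both of the following hold:*

- *(a) exactly one neighbor of $v$ lies outside $D(v)$;*
- *(b) $|\{y:m(x,y)\ge e(v)\}|=|D(v)|$ for every $x\in D(v)$.*

*In that case the two sets in (b) are equal.*

*Proof.* By (2), $D(v)\subseteq\{y:m(x,y)\ge e(v)\}$ whenever $x\in D(v)$. So (b) is equivalent to equality of the sets.

Let $v$ be a gate. Then (a) holds. For $x\in D(v)$ and $y\notin D(v)$, every path from $x$ to $y$ passes through $v$. The right side of (2) is then negative, which proves (b).

Conversely, assume (a) and (b). Let $x\in D(v)\setminus\{v\}$ and let $y$ be a neighbor of $x$. Since $e(y)\ge e(x)-1$, we get $m(x,y)\ge e(x)-1\ge e(v)$, so $y\in D(v)$. All edges leaving $D(v)$ therefore start at $v$, and by (a) there is exactly one. ∎

**Cut edges.** The color $\chi^2(x)$ determines the multiset of values $m(x,y)$. Hence $\chi^3(v)$ determines whether (a) and (b) hold. By Lemma B.3, the ends of a cut edge can be named $u,v$ so that $v$ is a gate and $e(u)\le e(v)$. Conversely, these conditions imply $u\notin D(v)$, so $uv$ is the edge leaving $D(v)$. A graph has a cut edge exactly when it has a gate. This proves item 1.

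**The block cut-edge tree.** By Lemma B.6, the gate sets $D(v)$ containing a node $x$ are superlevel sets of $m(x,\cdot)$. So any two gate sets are nested or disjoint. Distinct gates have distinct sets, because $v$ is the unique minimizer of $e$ on $D(v)$.

Build $F_G$ with the components as roots and the gate sets below them, ordered by inclusion. Attach each node as a leaf to the smallest of these sets that contains it. Two leaves have the same parent exactly when they lie in one component and no cut edge separates them. Each gate $v$ is a leaf child of $D(v)$.

Let $vu$ be the edge leaving a gate set $D(v)$, and let $P$ be the parent of $D(v)$. Then $u\in P$, since otherwise $P$ would be a second gate set with gate $v$. There are two cases.

- If $u$ is a leaf child of $P$, the cut edge $vu$ corresponds to the forest edge between $D(v)$ and $P$.
- Otherwise $u$ lies in a gate set disjoint from $D(v)$. The edge $uv$ leaves that set, so the set is $D(u)$. Then $D(u)$ and $D(v)$ partition the component, and they are the only children of its root.

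So $\operatorname{BCETree}(G)$ is obtained from $F_G$ in two steps. Replace each root without a leaf child by an edge between its two children, and then delete the leaves of $F_G$.

Finally, $\chi^4(x)$ determines the values $e(v)$ of the gates $v$ with $x\in D(v)$. By Lemma B.6, these values describe all gate sets above $x$ as superlevel sets of $m(x,\cdot)$. Lemma B.5 applies with $t_0=4$ and proves item 2. ∎

### B.5 Proof of Theorem 3.3

**Item 1.** Encode $\chi^1(v)$ by $P(G,v)=\sum_{z\ne v}X^{R(v,z)}$. By cut-additivity, gluing a rooted graph with polynomial $P'$ at a node $w$ adds $X^{R(v,w)}P'$.

Root $K_{2,6}$ and $K_{1,1,4}$ at nodes of maximum degree. In each graph, the two nodes of maximum degree are at resistance $1/3$. By Foster's theorem, the resistances of the edges of a connected graph sum to $|V|-1$. By symmetry, every edge at a node of degree two therefore has resistance $7/12$. The two polynomials are $X^{1/3}+6X^{7/12}$ and $X^{1/3}+4X^{7/12}$.

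Form $B$ by gluing two copies of $K_{2,6}$ at their roots. Form $A$ by gluing three copies of $K_{1,1,4}$ at their roots. Then $P_A=P_B+X^{1/3}$. Put $Q=X^{2/3}(2+P_B)$.

Let $G$ consist of triangles $uu_1u_2$ and $vv_1v_2$, the edge $uv$, and copies of $B$ glued at $u_1$ and $v_1$. Then
$$P(G,u)=P(G,v)=Q+X+XQ.$$
Let $H$ consist of a triangle $u'v'w$, a copy of $A$ glued at $w$, two pendant edges at $w$, and a copy of $B$ glued at the far end of one of them. Then
$$P(H,u')=P(H,v')=X^{2/3}(2+P_A+2X+XP_B)=Q+X+XQ.$$
In $G$, the node $u$ is a cut vertex and $uv$ is a cut edge. In $H$, the node $u'$ is not a cut vertex and $u'v'$ is not a cut edge.

**Item 2.** A *half* has nodes $v$ and $x_i,p_i,r_i,q_i$ for $1\le i\le4$. Join $v$ to all $x_i,p_i,r_i$. Make the $r_i$ a clique, join every $p_i$ to every $r_j$, and add the edges $p_iq_i$. Take two halves, the second with primed names, and add the edge $vv'$. Complete the graph in two ways.

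- For $G$, in each half add the edges $x_ip_i$. Join $q_1,q_2$ to both $r_1,r_2$, and join $q_3,q_4$ to both $r_3,r_4$.
- For $H$, in each half add $p_1p_2$ and $p_3p_4$, and join $q_i$ to $r_i,r_{i+1}$ (indices mod 4). Also add the four edges $x_ix_i'$.

In both graphs, the number of nodes at each distance is as follows.

| Node type | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $v$ | 13 | 16 | 4 | 0 | 0 |
| $x$ | 2 | 12 | 15 | 4 | 0 |
| $p$ | 7 | 10 | 12 | 4 | 0 |
| $r$ | 10 | 7 | 12 | 4 | 0 |
| $q$ | 3 | 8 | 6 | 12 | 4 |

Two rows need comment. In passing from $G$ to $H$, the distances from $x_i$ to $(p_i,q_i,x_i')$ change from $(1,2,3)$ to $(2,3,1)$. Seen from $q_i$, the node $x_i$ moves from distance 2 to 3, and one node of type $q$ moves from distance 3 to 2.

So $\chi^1$ depends only on the node type. Every node has the same distances to $v$ and to $v'$ in both graphs. Hence $\chi^2(v)$ and $\chi^2(v')$ agree between the graphs. But $vv'$ is a cut edge only in $G$.

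**Item 3.** For a rooted tree $T$, let $\rho_T^k$ be SPD-WL started from the depth coloring, and let $\rho^k(T)$ be its multiset of colors. Treat $\rho^{-1}(T)$ as a constant. On trees $R=\operatorname{dis}$, so $\rho^k(T)$ determines $\chi^k(T)$ for all three choices of distance.

Let $[X,Y]$ be the tree with a new root whose two child subtrees are $X$ and $Y$. In this tree, after $k$ iterations:

- the color of $x\in X$ is a function of $\rho_X^k(x)$ and $\rho^{k-1}(Y)$, and symmetrically for nodes of $Y$;
- the color of the root is a function of $\rho^{k-1}(X)$ and $\rho^{k-1}(Y)$.

These statements are clear for $k=0$ and follow together by induction. Indeed, distances inside $X$ are unchanged. The distance from $x\in X$ to the new root is $\operatorname{depth}_X(x)+1$, and its distance to $y\in Y$ is $\operatorname{depth}_X(x)+\operatorname{depth}_Y(y)+2$. Colors determine depths, and $\rho_X^k(x)$ determines $\rho^{k-1}(X)$. So the stated data give every entry of the update.

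Consequently, if $\rho^{k-1}(X)=\rho^{k-1}(Y)=p$, then
$$\rho^k([X,Y])=\{\!\{g_{k,p}\}\!\}+f_{k,p}\big(\rho^k(X)+\rho^k(Y)\big).\tag{3}$$
Here the color $g_{k,p}$ and the elementwise map $f_{k,p}$ depend only on $k$ and $p$.

Let $A_0$ and $B_0$ be the two non-isomorphic rooted trees with two nodes at depth one, two at depth two, and none deeper. They have the same $\rho^0$. For $k\ge1$, write $A=A_{k-1}$ and $B=B_{k-1}$, and define
$$A_k=[[A,A],[B,B]],\qquad B_k=[[A,B],[A,B]].$$
Suppose $\rho^{k-1}(A)=\rho^{k-1}(B)$. By (3) at $k-1$, the trees $[A,A]$, $[B,B]$ and $[A,B]$ have the same $\rho^{k-1}$. By (3) at $k$,
$$\rho^k([A,A])+\rho^k([B,B])=\rho^k([A,B])+\rho^k([A,B]).$$
One more application of (3) gives $\rho^k(A_k)=\rho^k(B_k)$.

Both trees have $6\cdot4^k-1$ nodes. For $k\ge1$, the root is the unique centroid. Its two branches are isomorphic as rooted trees in $B_k$, and by induction they are not in $A_k$. So $A_k$ and $B_k$ are non-isomorphic even as unrooted trees.

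A tree equals its BCETree. A tree with at least three nodes is also determined by its BCVTree: attaching a new node to each leaf of the BCVTree gives the tree with every edge subdivided once. Hence both block cut trees differ. ∎

### B.6 Proof of Proposition 3.4

Take nodes $a_i^0,a_i^1$ for $0\le i\le N$. For $i<N$ and $\epsilon\in\{0,1\}$, join $a_i^\epsilon$ to $a_{i+1}^\epsilon$ by an edge, and to $a_{i+1}^{1-\epsilon}$ by two paths of length two. Attach a pendant node to $a_0^0$. There are $n=6N+3$ nodes.

Give $a_i^\epsilon$ level $2i$, the path midpoints the odd levels in between, and the pendant node level $0$. Let $\sigma$ be an automorphism of the graph without its pendant node that exchanges the superscripts. It preserves $R$.

We claim that $R(\sigma y,z)=R(y,z)$ whenever the level of $y$ exceeds that of $z$ by at least three. Replacing each pair of parallel paths by one edge preserves the resistances among the remaining nodes. It also gives $a_i^0$ and $a_i^1$ the same neighbors for $i\ge1$. So they are equidistant from every remaining node of lower level. For a midpoint $w$ with neighbors $p,q$ and any $z\ne w$, Kirchhoff's law at $w$ gives
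$$R(w,z)=\tfrac12\big(R(p,z)+R(q,z)\big)+\tfrac12-\tfrac14R(p,q).$$
Applying this to $y$ and $z$ when they are midpoints proves the claim.

By induction, $\chi^t(\sigma y)=\chi^t(y)$ for all $y$ of level at least $3t+1$. In the step from $t$ to $t+1$, match $z$ with $\sigma z$ if its level is at least $3t+1$, and with itself otherwise. So $a_N^0$ and $a_N^1$ share a color while $t\le(2N-1)/3$.

The stable coloring separates them. Let $W$ be the space of functions that are constant on stable classes. It contains the constants and is invariant under the matrix $R$. The Laplacian $L$ has pseudoinverse $L^+=-\frac12\Pi R\Pi$, where $\Pi$ is the orthogonal projection onto functions of sum zero. Since $L$ is a polynomial in $L^+$, the space $W$ is $L$-invariant. So nodes of one class have equally many neighbors in each other class.

The only cut vertex is $a_0^0$, which therefore forms a class by Theorem 3.1. By induction on the radius, each shortest-path sphere around it is a union of classes. The nodes $a_N^0$ and $a_N^1$ lie on the spheres of radii $N$ and $N+1$. ∎

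### B.7 Proof of Theorem 4.1

For a nonempty set $M$, let $\Gamma_M$ be the inverse of the Laplacian with the rows and columns of $M$ deleted. We use the following standard facts.

- $\Gamma_M$ is positive definite.
- $\Gamma_M(x,y)$ is positive if $x,y$ lie in one component of $G-M$, and is zero otherwise. This follows from its expansion as a sum over walks avoiding $M$.
- $\Gamma_{\{w\}}(x,y)=\frac12\big(R(x,w)+R(y,w)-R(x,y)\big)$.
- For $v\notin M$, block inversion gives
$$\Gamma_{M\cup\{v\}}(x,y)=\Gamma_M(x,y)-\frac{\Gamma_M(x,v)\Gamma_M(v,y)}{\Gamma_M(v,v)}.\tag{4}$$

On $G-M$, define
$$d_M(x,y)=-\log\frac{\Gamma_M(x,y)}{\sqrt{\Gamma_M(x,x)\Gamma_M(y,y)}}.$$
This is positive for $x\ne y$ and is infinite exactly between components. For $x,y\neq v$ in the component of $v$,
$$d_M(x,v)+d_M(v,y)-d_M(x,y)=\log\frac{\Gamma_M(x,y)\Gamma_M(v,v)}{\Gamma_M(x,v)\Gamma_M(v,y)}.$$
By (4), the right side is nonnegative, and it vanishes exactly when $v$ separates $x$ from $y$ in $G-M$. So $d_M$ is a cut-additive distance on $G-M$.

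We claim that, for $v\notin M$, the color $\chi_M^t(v)$ determines the color of $v$ after $t$ iterations of GD-WL on $(G-M,d_M)$. This is trivial for $t=0$.

Among the entries of $\chi_M^{t+1}(v)$, the mark $m_i$ is recognized by a zero in the $i$-th coordinate of its initial color. These entries reveal all resistances between marks. The entry of any other node $y$ then gives all resistances within $M\cup\{v,y\}$. From these we obtain $\Gamma_{\{m_1\}}$ on that set, and repeated use of (4) gives $d_M(v,y)$. The claim follows by induction.

Theorem 3.1 for $d_M$ now gives the first two assertions. For the last, $G$ is $(j+2)$-connected exactly when it has at least $j+3$ nodes and every $G-M$ is connected and has no cut vertex. ∎

### B.8 Proof of Proposition 4.2

Here the color of a node means its whole sequence of SPD-WL colors. Nodes of equal color have equal multisets of (distance, color) pairs.

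Let $v$ be a cut vertex of color $c$. Some component of $G-v$ avoids $c$. Otherwise, take a $c$-node $w$ farthest from $v$. A $c$-node in another component would be farther from $w$ than any $c$-node is from $v$, although $v$ and $w$ have the same color.

Call $v$ *exceptional* if it is the only $c$-node and every component of $G-v$ contains all other colors of $G$. In that case every other color occurs at least twice. So at most one cut vertex is exceptional.

Suppose $v$ is not exceptional, and let $v'$ be a $c$-node of a graph $H$. Then $H$ is connected and has the same color multiset as $G$. Choose a component $S$ of $G-v$ that avoids $c$. If $v$ is the only $c$-node, choose $S$ to avoid a second color as well.

Call a node of either graph *inner* if its color occurs in $S$. Every neighbor of an inner node is inner or has color $c$. If $c$ occurs once, then $v'$ separates the inner nodes of $H$ from the nodes of the second color, and we are done.

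Assume $c$ occurs at least twice. Let $\delta(x)$ be the distance from $x$ to the nearest $c$-node, which is determined by the color of $x$. Each inner node has a unique nearest $c$-node, since this holds in $S$. The inner nodes are thereby partitioned into *cells*, one for each $c$-node. All cells in both graphs have the same positive size, because that size is determined by $c$.

For an inner node $x$, the set
$$Z(x)=\{y\text{ inner}:\operatorname{dis}(x,y)\le\delta(x)+\delta(y)\}$$
contains the cell of $x$. For $x\in S$ it equals that cell. Indeed, an inner node $y$ outside the cell is outside $S$, and so
$$\operatorname{dis}(x,y)=\delta(x)+\operatorname{dis}(v,y)>\delta(x)+\delta(y).$$
The size of $Z(x)$ is determined by the color of $x$. Hence $Z(x)$ equals the cell of $x$ for every inner node of $H$.

In particular, every inner neighbor of a node in the cell of $v'$ lies in that cell, and its only possible neighbor of color $c$ is $v'$. So $v'$ separates its cell from the other $c$-nodes. ∎
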